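\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem*{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A Short Proof of Consistency \\ for the Truncating Lasso Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The truncating lasso of Shojaie and Michailidis estimates a regulatory network, and the time lags of its effects, from replicated time series. Their consistency theorem asserts that the adaptive version recovers the edges, their signs and the order of the autoregression. We show that this theorem is false as printed, and give a short, self-contained proof of a corrected statement. At the prescribed tuning parameter, the penalty on every absent edge tends to infinity, so the Cauchy--Schwarz inequality excludes false positives. One error bound, used twice, then gives the signs, and one comparison of objective functions handles the truncation. The only result quoted in the proof is a chi-square tail bound. All the original conclusions are obtained, with probability tending to one in place of $1-\beta$. The corrected statement makes four conditions explicit, and examples show that none of them can be omitted.
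\end{abstract}

\section{Introduction}\label{intro}

Time-course experiments can reveal which genes regulate which others, and with what delay. In the framework of \citet{granger}, this amounts to finding the nonzero coefficients of a vector autoregressive (VAR) model. The number of genes usually exceeds the number of replicates, and the order of the model is unknown.

\citet{SMa} introduced the truncating lasso for this problem. Once the estimate at some lag has few edges, their penalty removes the later lags. Their main theorem states that the adaptive version of this estimator is consistent. Its proof takes variable selection and sign consistency from Theorem 3 of the companion paper \citep{SMb}, which in turn relies on a theorem of \citet{lam}. Thresholded and grouped alternatives were later studied by \citet{SBM} and \citet{basu}.

The adaptive lasso is due to \citet{zou}. The work closest to ours is that of \citet{zhou}, who prove selection consistency, without truncation, for the same weights and a Gaussian design. Their argument solves the optimality conditions on the true support $S$ and verifies them off $S$, which requires control of the matrix $\X_{S^c}^\top\X_S(\X_S^\top\X_S)^{-1}$. \citet{kock} obtain sign consistency for a VAR model observed along a single trajectory.

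In this paper, we show that no such construction is needed for the truncating lasso theorem. Its tuning parameter $\lambda$ is of larger order than the error of the initial lasso estimate. The penalty on an absent edge therefore diverges, whereas the gradient of the loss at any minimizer has entries bounded by $4$. The resulting proof inverts no matrix, uses one random event, and does not analyze the non-convex problem beyond a single chain of inequalities.

The individual tools are known. Bounding the gradient by the norm of the response is a crude form of the safe screening of \citet{elghaoui}, and \citet{SMa} argue in a similar spirit for the truncated lags. Our error bound is that of \citet{bickel}, transferred to the sample covariance as in \citet{vdgb}. Weighted versions appear in \citet{vdgbz} and in \citet{zhang}, who also applies one bound at successive stages. The simplification comes from noticing that screening alone removes \emph{every} absent edge.

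The printed theorem cannot be proved verbatim: it fails already for a network with one edge (Section \ref{weak}). We prove its conclusions under four further conditions. One is used implicitly in the original argument, and two make imprecise hypotheses precise. The remaining one narrows the range of $\lambda$. It cannot be avoided with the original weights, but a change of weights restores the whole range.

Section \ref{model} describes the estimator and the assumptions, and proves two lemmas. Section \ref{results} contains the counterexamples, and Section \ref{disc} discusses the scope of the result. The theorem is stated and proved in the Appendix; its proof uses nothing from Section \ref{results}.

\section{Model and Methods}\label{model}

\subsection{Graphical Granger Models}

We observe $n$ independent copies of a centered Gaussian series $\mathbf X^1,\ldots,\mathbf X^T$ in $\mathbb R^p$, with
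\begin{equation}\label{var}
\mathbf X^T=A^1\mathbf X^{T-1}+\cdots+A^{T-1}\mathbf X^1+\varepsilon=AZ+\varepsilon .
\end{equation}
Here $Z$ stacks the past variables, $A=[A^1\cdots A^{T-1}]$, and $\varepsilon$ is independent of $Z$. The variables are scaled to have variance at most one. Let $\Sigma$ be the covariance matrix of $Z$, and let $t(j)$ be the lag of the coordinate $Z_j$.

The edges are the nonzero entries of $A$, and the order $d$ is the last lag containing an edge. Write $s=\|A\|_0$ for the number of edges and $\mathrm{pa}_i$ for the support of row $i$. Put $k=1\vee\max_i|\mathrm{pa}_i|$ and $q=pT$.

Let $x_j$, $y_i$ and $\epsilon_i$ be the vectors of the $n$ copies of $Z_j$, $X_i^T$ and $\varepsilon_i$, and let $\X$ have columns $x_j$. On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}u^\top v$ and $\|u\|_n^2=\langle u,u\rangle$. When a row $i$ is fixed, we drop its index and write $\theta$ for that row of $A$ and $S=\mathrm{pa}_i$. Thus $y=\X\theta+\epsilon$.

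\subsection{The Truncating Adaptive Lasso}\label{estimator}

Each row of the initial estimate $\tilde A$ minimizes $\|y-\X\vartheta\|_n^2+\lambda^0\|\vartheta\|_1$ over $\vartheta$. The weights are
\begin{equation}\label{weights}
w_{ij}=1\vee|\tilde A_{ij}|^{-1},
\end{equation}
with $1/0=\infty$ and $\infty\cdot0=0$. For a matrix $B$ with rows $B_i$ and finite factors $\psi^1,\ldots,\psi^{T-1}\ge1$, let
\[
F(B;\psi)=\sum_{i=1}^p\Big\{\|y_i-\X B_i\|_n^2+\lambda\sum_j\psi^{t(j)}w_{ij}|B_{ij}|\Big\}.
\]
For fixed $\psi$, this function is convex, separates over rows and attains its minimum. Given a constant $g\ge1$ and a level $\beta\in[0,1)$, which may depend on $n$, the truncating factors are
\[
\Psi^1(B)=1,\qquad
\Psi^t(B)=g\exp\big(n\,I\{\|B^{t-1}\|_0<p^2\beta/(T-t)\}\big),\quad 2\le t\le T-1.
\]
The proof is the same if $\Psi^1=g$. A \emph{truncating estimate} is a minimizer of
\[
Q(B)=F(B;\Psi(B)).
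\]

Call $\hat A$ a \emph{fixed point} if it minimizes $F(\,\cdot\,;\Psi(\hat A))$. Every truncating estimate $\hat A$ is a fixed point. Indeed, nonzero entries remain nonzero for $B$ near $\hat A$, so $\Psi(B)\le\Psi(\hat A)$ and $F(B;\Psi(\hat A))\ge Q(B)\ge Q(\hat A)$. A local minimum of a convex function is global.

The original notation can also be read as computing the factors from the true matrix, that is, as minimizing $F(\,\cdot\,;\Psi(A))$. The theorem and the examples cover this reading too.

\subsection{Assumptions and Choice of the Tuning Parameters}\label{assumptions}

Let $\pi_{ij}$ be the partial correlation of $X_i^T$ and $Z_j$ given the other past variables $Z_{-j}$. For fixed $T$, the following are the hypotheses of \citet{SMa}. We also allow $T$ to grow.
\begin{enumerate}
\item[(A1)] $q=O(n^a)$, $k=O(n^b)$ and $sn^{2b-1}\log n\to0$, for some $a>0$ and $b\ge0$.
\item[(A2)] $\Var(X_i^T\mid Z)\ge\nu$ for all $i$, for some $\nu>0$.
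\item[(A3)] $|\pi_{ij}|\ge\delta n^{-(1-\xi)/2}$ on every edge, for some $\delta>0$ and $\xi>b$.
\item[(A4)] $\lambda\asymp n^{-(1-\zeta)/2}$ with $b<\zeta<\xi$, and $\lambda^0=O(\sqrt{\log q/n})$.
\end{enumerate}
The original theorem also requires that effects diminish over time, without defining this. It makes two claims. First, with probability tending to one, there are no false edges and the signs are correct. Second, with asymptotic probability above $1-\beta$, all edges and the order are recovered.

Put $\eta=5\sqrt{\log q/n}$. The four further conditions are these.
\begin{enumerate}
\item[(B1)] The smallest eigenvalue of $\Sigma$ is at least a constant $\kappa>0$.
\item[(B2)] $\lambda^0\ge4\eta$.
\item[(B3)] $b+\zeta<2\xi-1$.
\item[(B4)] For $2\le t\le T-1$, if $\|A^{t-1}\|_0<p^2\beta/(T-t)$, then $A^t=0$.
\end{enumerate}
Condition (B1) is implicit in the original argument, since \citet{SMb} take the eigenvalues to be bounded when they apply the theorem of Lam and Fan. \citet{basu} verify it for stable stationary models with innovation covariance $\sigma^2I$ and bounded total effects into and out of each node. Condition (B2) reads the $O(\cdot)$ in (A4) as the usual choice of the lasso parameter. Condition (B3) is a real restriction; it says that $\lambda\sqrt{n^b}$ is small compared with the \emph{square} of the bound in (A3). Condition (B4) defines diminishing effects, and Section \ref{trunc} shows that no weaker definition permits recovery of all edges.

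Assumptions (A2) and (A3) serve only to bound the coefficients from below. By \eqref{var}, we have $\Cov(X_i^T,Z_j\mid Z_{-j})=A_{ij}\Var(Z_j\mid Z_{-j})$. Hence, on every edge,
\begin{equation}\label{betamin}
|A_{ij}|=|\pi_{ij}|\left\{\frac{\Var(X_i^T\mid Z_{-j})}{\Var(Z_j\mid Z_{-j})}\right\}^{1/2}
\ge\mu:=\sqrt\nu\,\delta\,n^{-(1-\xi)/2}.
\end{equation}
If there is an edge, then $\mu\le1$. When the coordinates of $\varepsilon$ are independent, the same calculation applies if $\pi_{ij}$ also conditions on the other coordinates of $\mathbf X^T$.

\subsection{Two Bounds for the Weighted Lasso}\label{lemmas}

Let $\mathcal E$ be the event that all inner products $\langle\cdot,\cdot\rangle$ among the vectors $x_j$, $y_i$ and $\epsilon_i$, including their squared norms, are within $\eta$ of their expectations.

\begin{lemma}\label{event}
For any $0<\eta<1$, $\mathbb P(\mathcal E^c)\le16q^2e^{-n\eta^2/8}$. For $\eta=5\sqrt{\log q/n}$, this is at most $16/q$.
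\end{lemma}

\begin{proof}
We use the bound $\mathbb P(|\chi^2_n/n-1|\ge\eta)\le2e^{-n\eta^2/8}$ for $0<\eta<1$ \citep[Example 2.11]{wainwright}. For any two of the variables, write $UV=\{(U+V)/2\}^2-\{(U-V)/2\}^2$. The variances of the two Gaussian variables on the right sum to at most one. So the sample mean of $UV$ deviates by more than $\eta$ with probability at most $4e^{-n\eta^2/8}$. There are at most $(2q)^2$ pairs.
\end{proof}

\begin{lemma}\label{lasso}
Suppose that $\mathcal E$ and (B1) hold and that $32k\eta\le\kappa$. Fix a row, and let $\hat\theta$ minimize $\|y-\X\vartheta\|_n^2+\sum_jc_j|\vartheta_j|$, where the $c_j\in(0,\infty]$ may depend on the data.
\begin{enumerate}
\item[(a)] If $c_j>4$, then $\hat\theta_j=0$.
\item[(b)] If $L\ge4\eta$, $c_j\le L$ on $S$ and $c_j\ge L$ off $S$, then $\|\hat\theta-\theta\|_2\le4L\sqrt k/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
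(a) Comparison with $\vartheta=0$ gives $\|y-\X\hat\theta\|_n\le\|y\|_n$. If $\hat\theta_j\ne0$, the derivative in coordinate $j$ vanishes. Since $\eta\le\kappa\le1$,
\[
c_j=2|\langle x_j,y-\X\hat\theta\rangle|\le2\|x_j\|_n\|y\|_n\le2(1+\eta)\le4 .
\]

(b) Let $v=\hat\theta-\theta$. As $2|\langle\epsilon,x_j\rangle|\le L/2$, comparison with $\vartheta=\theta$ gives
\[
\|\X v\|_n^2\le2\langle\epsilon,\X v\rangle+L\|v_S\|_1-L\|v_{S^c}\|_1
\le2L\|v_S\|_1-\tfrac L2\|v\|_1 .
\]
Thus $\|v\|_1\le4\|v_S\|_1\le4\sqrt k\|v\|_2$, and therefore
\[
\tfrac\kappa2\|v\|_2^2\le v^\top\Sigma v-\eta\|v\|_1^2\le\|\X v\|_n^2\le2L\sqrt k\|v\|_2 .\qedhere
\]
\end{proof}

\section{Results}\label{results}

We now show that none of (B1)--(B4) can be omitted. Each example satisfies (A1)--(A4) and the other three conditions. In each, the number of edges decreases with the lag.

We take $p=n+1$, $\lambda=n^{-(1-\zeta)/2}$ and, unless stated otherwise, $\lambda^0=4\eta$. The innovations are independent, with variances chosen so that all variables have variance one. Variables not mentioned are white noise. The assertions hold on $\mathcal E$, for large $n$, at every fixed point $\hat A$. Under (B1), the identity in \eqref{betamin} gives $|\pi_{ij}|\ge\sqrt\kappa|A_{ij}|$, which verifies (A3). Where (B1) and (B2) hold, we use part (i) of the theorem, which excludes false edges, and the bound \eqref{pilot} on the initial error.

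\subsection{Weak Effects}\label{weak}

\paragraph{A missed edge.}
Fix $T\ge2$ and take the stationary series whose only edge is given by $X_2^t=n^{-1/4}X_1^{t-1}+\varepsilon_2^t$. Then $b=0$ and $\xi=1/2$, so (A4) allows every $\zeta\in(0,1/2)$. Let $j$ index the parent in row $2$. Since $|\tilde\theta_j|\le2n^{-1/4}$,
\[
\lambda w_j\ge\tfrac12n^{\zeta/2-1/4}>4n^{-1/4}\ge2|\langle x_j,y\rangle| .
\]
All other coefficients vanish, so $\hat\theta_j$ solves a one-variable lasso problem, and this inequality makes it zero. Hence $\hat A=0$ for every permitted $\zeta$. Neither the edge nor the order is recovered, and the printed theorem is false.

\paragraph{A wrong sign.}
Even equality in (B3) is not enough. Let $0\le b<\zeta$ with $3b+\zeta<1$, and put $\xi=(1+b+\zeta)/2$. Take $T=2$ and $h=\lceil64n^b\rceil$. With coordinate vectors $e_0,e_1,\ldots$, let
\[
u=h^{-1/2}(e_1+\cdots+e_h),\qquad
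\Sigma=I-\tfrac12(e_0u^\top+ue_0^\top),\qquad
\rho=(\lambda\sqrt h/6)^{1/2}.
\]
Let the only nonzero row of $A$ be $\theta=\rho(e_0+\cdots+e_h)$. The assumptions hold because $\kappa=1/2$, $\rho\asymp n^{-(1-\xi)/2}$ and $h\rho^2\to0$. Put $z=\sqrt h\,u-e_0$ and $\theta^*=\theta-\lambda\Sigma^{-1}z/(2\rho)$. A calculation in the plane of $e_0$ and $u$ gives
\[
\theta_0^*=\rho(-1+4/\sqrt h)\le-\rho/2,\qquad
\theta_j^*=\rho(1-4/\sqrt h+2/h)\ge\rho/2\quad(1\le j\le h).
\]
Restricted to the coordinates in $S$, the objective is strongly convex with modulus at least $1/2$. Its gradient at $\theta^*$ is
\[
2(n^{-1}\X_S^\top\X_S-\Sigma_{SS})(\theta^*-\theta)_S-2n^{-1}\X_S^\top\epsilon+\lambda\big((w_j-1/\rho)z_j\big)_{j\in S}.
\]
The three terms have Euclidean norms $O(k\eta\rho)$, $O(\eta\sqrt k)$ and $O(\lambda\rho^{-2}\|\tilde\theta-\theta\|_2)$, each of which is $o(\rho)$. Hence $\|\hat\theta-\theta^*\|_2=o(\rho)$, and $\hat\theta_0<0<\theta_0$.

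\subsection{Early Truncation}\label{trunc}

Suppose that (B4) fails at lag $t$, in any model satisfying (A1)--(A4), (B1) and (B2). As there are no false edges, $\|\hat A^{t-1}\|_0\le\|A^{t-1}\|_0$, so $\Psi^t(\hat A)=ge^n$. Lemma \ref{lasso}(a) then gives $\hat A^t=0\ne A^t$. Thus (B4) is necessary for recovering all edges.

Early truncation can also reverse a sign. Take $T=3$, a fixed $\beta>0$, and the stationary series with
\[
X_2^t=\tfrac12X_1^{t-1}+\varepsilon_2^t,\qquad
X_3^t=\tfrac1{10}X_2^{t-1}-\tfrac25X_1^{t-2}+\varepsilon_3^t .
\]
Here $\kappa=1/2$, $b=0$ and $\xi=1$; let $\zeta=1/2$. The first lag has two edges, so $\hat A^2=0$. Row $3$ is then a lasso regression on $X_2^{T-1}$ alone, with penalty tending to zero. Its coefficient tends to $\Cov(X_3^T,X_2^{T-1})=-1/10$, while the true coefficient is $1/10$.

\subsection{Failure of the Initial Estimate}\label{initial}

\paragraph{Collinear predictors.}
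To see that (B1) cannot be omitted, take $T=2$ and independent standard normal variables $U,W,W'$. Let
\[
Z_1=\sqrt{1-n^{-2}}\,U+W/n,\qquad Z_2=\sqrt{1-n^{-2}}\,U-W/n,\qquad Z_3=(W+W')/\sqrt2,
\]
and $X_4^T=\frac n4(Z_1-Z_2)+\varepsilon_4=W/2+\varepsilon_4$. The squared partial correlations of both edges tend to $1/7$, so we may take $b=0$, $\xi=1$ and $\zeta=1/2$.

A weighted lasso solution with all $c_j\ge c$ has $\|\hat\theta\|_1\le(1+\eta)/c$, by comparison with zero. Since $\Cov(Z_3,X_4^T)=8^{-1/2}$, the optimality condition in coordinate $3$ gives
\[
|\hat\theta_3-8^{-1/2}|\le c_3/2+\eta+(\eta+1/n)(1+\eta)/c .
\]
For the initial estimate, $c=c_3=4\eta$ and the right side tends to $1/4$. So $\tilde\theta_3\ge1/10$. At the second stage, $c=\lambda$ and $c_3\le10\lambda$, and the right side tends to zero. The absent edge from $Z_3$ is therefore selected.

\paragraph{No initial penalty.}
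Without (B2), assumption (A4) permits $\lambda^0=0$. Take $T=2$, $\Sigma=I$ and one edge with coefficient $1/2$, with $b,\xi,\zeta$ as above. The $n$ columns other than the parent span $\mathbb R^n$ almost surely. So one of the initial minimizers vanishes on the edge. Its weight is then infinite, and the edge is lost.

\section{Discussion}\label{disc}

The proof is short because (A4) makes $\lambda$ larger than the initial error. It does not cover the smaller tuning parameters of \citet{zhou}, for which the penalties on absent edges need not diverge.

The level $\beta$ does not appear in our probability bound, because it controls a number of edges. Suppose only that $\|A^t\|_0$ is nonincreasing, and let $t_0$ be the first lag with $\Psi^{t_0}(A)=ge^n$. The lags from $t_0$ on contain at most $(T-t_0)\|A^{t_0-1}\|_0<\beta p^2$ edges. In a sparse network this allowance is large: for fixed $T$ and $\beta>0$ and $s=o(p^2)$, every lag after the first is removed. To estimate a higher order, $\beta$ must then decrease with $n$. For example, (B4) holds if $\beta\le p^{-2}$ and each of the lags $1,\ldots,d$ contains an edge.

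Two limitations remain. Exact recovery is proved for minimizers of $Q$; for other fixed points, at which an iterative algorithm may stop, we prove only that there are no false edges. Also, although (B2) cannot be deleted, we do not know whether its constant can be replaced by an arbitrary positive one.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{P\arabic{equation}}

\begin{thm}[Consistency of the Truncating Adaptive Lasso]
Assume (A1)--(A4), (B1) and (B2). The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] For all factors $\psi\ge1$, no minimizer of $F(\,\cdot\,;\psi)$ contains a false edge. In particular, no truncating estimate or fixed point does.
\item[(ii)] If (B3) and (B4) also hold, then a truncating estimate exists, and every truncating estimate satisfies $\sign(\hat A)=\sign(A)$ entrywise. Thus the Granger-causal effects, their signs and the order of the VAR model are all recovered. The same holds for the minimizers of $F(\,\cdot\,;\Psi(A))$.
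\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $q\to\infty$; bounded $q$ is treated at the end. By (A1), $k^2\eta^2=O\{(1+sn^{2b})\log n/n\}\to0$. By Lemma \ref{event}, we may work on $\mathcal E$, where Lemma \ref{lasso} applies for large $n$. All bounds below are uniform over the rows.

\medskip\noindent\emph{Absent edges.}
Lemma \ref{lasso}(b) with $L=\lambda^0$, together with $b<\zeta$, gives
\begin{equation}\label{pilot}
\|\tilde\theta-\theta\|_2=O\big(n^{(b-1)/2}\sqrt{\log n}\big)=o(\lambda).
\end{equation}
Off $S$ we have $\lambda w_j\ge\lambda/\|\tilde\theta-\theta\|_2$, so
\begin{equation}\label{off}
\min_{j\notin S}\lambda w_j\to\infty .
\end{equation}
Lemma \ref{lasso}(a) now proves (i).

\medskip\noindent\emph{True edges.}
Let $\psi_0=(1,g,\ldots,g)$ be the factors without truncation, and let $\bar A$ be any minimizer of $F(\,\cdot\,;\psi_0)$. Consider a row $\bar\theta$ with $S\ne\emptyset$. Since $\zeta<\xi$, we have $\lambda=o(\mu)$. So \eqref{betamin} and \eqref{pilot} give $|\tilde\theta_j|\ge\mu/2$, and hence $w_j\le2/\mu$, on $S$. By (B3), $\lambda\sqrt k=o(\mu^2)$, and therefore
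\begin{equation}\label{on}
\sqrt k\,\max_{j\in S}\lambda w_j=o(\mu).
\end{equation}
Put $L=4\eta\vee\max_{j\in S}g\lambda w_j$. As $\eta\sqrt k=o(\lambda)$, we have $L\sqrt k=o(\mu)$. In particular $L\to0$, so the penalties off $S$ exceed $L$ by \eqref{off}. Lemma \ref{lasso}(b) gives $\|\bar\theta-\theta\|_2<\mu$ for large $n$. With \eqref{betamin} and (i), this yields $\sign(\bar A)=\sign(A)$.

\medskip\noindent\emph{Truncation.}
It follows that $\Psi(\bar A)=\Psi(A)$. By (B4), these factors equal $\psi_0$ at every lag where $\bar A$ is nonzero. Since $\Psi(B)\ge\psi_0$ for every $B$,
\[
Q(\bar A)=F(\bar A;\psi_0)\le F(B;\psi_0)\le Q(B).
\]
Thus $\bar A$ minimizes $Q$. Moreover, every minimizer of $Q$ minimizes $F(\,\cdot\,;\psi_0)$, and so has the signs of $A$. The same chain holds with $F(\,\cdot\,;\Psi(A))$ in place of $Q$. This proves (ii).

\medskip\noindent\emph{Bounded dimension.}
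By passing to subsequences, it remains to treat bounded $q$. Take $\eta=5\sqrt{\log n/n}$ instead, so that again $\mathbb P(\mathcal E)\to1$. The inequality $\lambda^0\ge4\eta$ was used only for \eqref{pilot}. Now $v=\tilde\theta-\theta$ satisfies $\|v\|_1\le\sqrt q\|v\|_2$, and comparison with $\theta$ gives
\[
(\kappa-q\eta)\|v\|_2^2\le\|\X v\|_n^2\le(2\eta+\lambda^0)\sqrt q\,\|v\|_2 .
\]
So $\|v\|_2=O(\eta)$, and \eqref{pilot} still holds.
\end{proof}

Condition (B3) comes from the form of the weights \eqref{weights}. The power weights of \citet{zou}, suitably normalized, give consistency on the whole printed range $b<\zeta<\xi$.

\begin{cor}
Replace \eqref{weights} by $w_{ij}=(\lambda/|\tilde A_{ij}|)^\gamma$, where $\gamma>\max\{(1-\zeta)/(\zeta-b),\ b/(\xi-\zeta)\}$ is fixed. Then the theorem holds without (B3).
\end{cor}

\begin{proof}
The weights are positive, and the proof uses them only through \eqref{off} and \eqref{on}. Off $S$, \eqref{pilot} shows that $\lambda w_j$ is at least a constant times $n^{\{\gamma(\zeta-b)-(1-\zeta)\}/2}(\log n)^{-\gamma/2}$, which diverges. On $S$, the bound $|\tilde\theta_j|\ge\mu/2$ gives
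\[
\sqrt k\,\lambda w_j/\mu\le2^\gamma\sqrt k\,(\lambda/\mu)^{\gamma+1}=O\big(n^{\{b-(\gamma+1)(\xi-\zeta)\}/2}\big)\to0 .\qedhere
\]
\end{proof}

\end{document}
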